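# Second-Order Optimal Regret for Bayesian Optimization in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cumulative regret of Bayesian optimization on an interval, with a Gaussian process prior and Gaussian noise of variance $\sigma^2$. Scarlett (2018) placed the optimal regret on regular sample paths between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. We compute its first two asymptotic terms, with matching constants in the upper and lower bounds. Averaged over regular paths with any smooth weight, the optimal regret is $\sigma\sqrt T+(\bar\Gamma+o(1))a_T$. For the squared exponential kernel, $a_T=T^{1/4}\log T/\log\log T$ and $\bar\Gamma$ is explicit. For the Matérn-$\nu$ kernel with $\nu>3$, $a_T=T^{(\nu-1)/(4\nu-6)}$ and $\bar\Gamma$ is determined by a convex variational problem. The second term is the cost of learning the curvature at the maximum.

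## 1 Introduction

In Bayesian optimization (BO), a function $f$ is drawn from a Gaussian process and queried sequentially through noise. If $x^*$ is its maximizer and $x_1,\dots,x_T$ are the queries, the *cumulative regret* is
$$R_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

For smooth kernels in one dimension, Scarlett (2018) determined the best achievable regret up to a factor of order $\sqrt{\log T}$, after discarding irregular sample paths. His bounds have the same order for the squared exponential (SE) kernel and for every smooth Matérn kernel, and their constants are unspecified. They therefore leave open whether additional smoothness helps at all. We give an expansion precise enough to show where the kernel enters.

### 1.1 Related Work

Srinivas et al. (2010) bounded the regret through the maximum information gain. Scarlett's bounds are $\Omega(\sigma\sqrt T)$ and $O(\sigma\sqrt{T\log T})$, for the SE kernel and for Matérn kernels with $\nu>2$. In any fixed dimension, Iwazaki (2025) and Takeno and Iwazaki (2026) obtained $\sqrt T$ regret up to logarithms, with high probability, for GP-UCB and Thompson sampling. Zheng (2026) proved an expected regret of $O(\sqrt T\log\log T)$ for the SE kernel. These results concern the order of the leading term.

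Several of our tools are classical.

- Our algorithm begins by zooming in, as in de Freitas et al. (2012) and Scarlett (2018). It later samples symmetric pairs, as in Kiefer and Wolfowitz (1952).
- The lower bound uses the van Trees inequality (Gill and Levit, 1995), which Keskin and Zeevi (2014) used to prove $\sqrt T$ lower bounds in dynamic pricing.
- The two bounds meet through a duality of the kind introduced by Elfving (1952) for optimal design.

There is also a parallel in semiparametric estimation, where the smoothness of a nuisance function governs the second term of the risk (Dalalyan et al., 2006).

### 1.2 Our Results and Their Implications

**Main Results (Informal).** *Averaged over sample paths with a nondegenerate interior maximum, the optimal regret for the SE kernel is*
$$\sigma\sqrt T+\left(\mathbb E\bigg[\frac{\sigma^{3/2}}{2\sqrt{|f''(x^*)|\,x^*(1-x^*)}}\bigg]+o(1)\right)\frac{T^{1/4}\log T}{\log\log T}.$$
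*For the Matérn kernel with $\nu>3$, it is $\sigma\sqrt T+(\bar\Gamma+o(1))T^{(\nu-1)/(4\nu-6)}$, where $\bar\Gamma>0$ is the average of (1) below.*

- Scarlett's logarithmic gap is replaced by an additive error smaller than the second term.
- The leading term does not involve the kernel. The benefit of smoothness appears in the second term, whose exponent falls from $1/3$ to $1/4$ as $\nu$ grows.
- The right amount of exploration depends on $f''(x^*)$. Queries that reveal this curvature are inefficient for locating $x^*$, and the second term is the exact price of that conflict.

Section 2.2 defines the average. Section 5 lists the cases that we do not cover.

## 2 Problem Setup

### 2.1 Bayesian Optimization

The domain is $[0,1]$, and $y_t=f(x_t)+z_t$ with independent $z_t\sim N(0,\sigma^2)$. The variance is fixed, $T$ is known, and algorithms may be randomized. Write $\Delta(x)=f(x^*)-f(x)$ and $H=-f''(x^*)$. The prior is centered and stationary, with kernel
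$$k(u)=e^{-u^2/2\ell^2}\qquad\text{or}\qquad k(u)=\frac1{2\pi}\int \frac{\kappa\, e^{i\omega u}\,d\omega}{(2\nu/\ell^2+\omega^2)^{\nu+1/2}},\quad \nu>3,$$
where $\kappa$ normalizes $k(0)$ to one. Define
$$\begin{array}{llll}
\text{SE:}&\gamma=\frac14,&a_T=\dfrac{T^{1/4}\log T}{\log\log T},&\Gamma(x,H)=\dfrac{\sigma^{3/2}}{2\sqrt{Hx(1-x)}},\\[3mm]
\text{Matérn:}&\gamma=\frac{\nu-1}{4\nu-6},&a_T=T^\gamma,&\Gamma(x,H)=V_\nu\big(\kappa\sigma^{3\nu-5}H^{-\nu}\big)^{1/(2\nu-3)}.
\end{array}\tag{1}$$

To define $V_\nu$, put $[\phi]^2=\frac1{2\pi}\int|\hat\phi(\omega)|^2|\omega|^{2\nu+1}d\omega$. Let $\mathcal X$ be the completion of the complex Schwartz functions under the squared norm $[\phi]^2+\sum_{j=0}^{\lfloor\nu\rfloor}|\phi(j)|^2$. This is a Beppo Levi space (Duchon, 1977): a Hilbert space of functions of polynomial growth, on which $\phi(v),\phi'(v),\phi''(v)$ are continuous functionals. Then
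$$V_\nu=\sup\Big\{\operatorname{Im}\phi''(0)-\tfrac12[\phi]^2:\ \phi\in\mathcal X,\ \operatorname{Re}\phi'(0)=1,\ |\phi(v)|\le|v|\ \ \forall v\Big\}.\tag{2}$$
Appendix A shows that $0<V_\nu<\infty$.

In all lemmas and proofs, we divide $f$ and the observations by $\sigma$. We may thus take $\sigma=1$, with $k$ and $\kappa$ rescaled.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $[0,1]$, and let $h_c(x)=k'(x-c)/k''(0)$. This function has bounded $\mathcal H$-norm, satisfies $|h_c'|\le1$, and equals $x-c+O(|x-c|^3)$.

**Lemma 1.** *Let $\mathcal D$ be the transcript of an algorithm up to a stopping time, and let $h\in\mathcal H\setminus\{0\}$ be determined by $\mathcal D$. Put $I(h)=\|h\|_{\mathcal H}^2+\sum_th(x_t)^2$. Given $\mathcal D$, we have $f=f_0+\xi h$, where $\xi\sim N(0,1/I(h))$ is independent of $f_0$. If $h=h_c$, then*
$$I(h)\,\xi=f'(c)/|k''(0)|-\sum_th(x_t)z_t.$$

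*Proof.* The posterior is Gaussian with squared Cameron–Martin norm $I$, also for adaptive queries. Take $\xi$ to be its centered coordinate along $h$. In the inner product defined by $I$, the posterior mean pairs with $h$ to give $\sum_t y_th(x_t)$. Hence $I(h)\xi=\langle f,h\rangle_{\mathcal H}-\sum_th(x_t)z_t$, and the reproducing property gives the last claim. ∎

### 2.2 Technical Assumptions

Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $[0,1]$. For the SE kernel, set $s=4$ and $q=5$. For the Matérn kernel, fix $1/\gamma<s<q<\min\{\nu,4\}$, which is possible because $\nu>3$. The *regular* functions are those in one of the classes
$$\mathcal F_L=\big\{f:\ \|f\|_s\le L,\quad x^*\in[1/L,1-1/L],\quad \Delta(x)\ge(x-x^*)^2/L\ \ \forall x\big\}.$$

These are Scarlett's conditions for an interior maximum, together with a bound on a norm that is almost surely finite. Almost surely the maximizer is unique and no critical point is degenerate, so almost every path with an interior maximizer is regular. On $\mathcal F_L$ we have $2/L\le H\le L$, and both $x^*$ and $H$ are Lipschitz in $f$ for the $C^2$ norm.

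We discard irregular paths with a smooth cutoff.

**Assumption 1.** The weight $w:C^q\to[0,1]$ has bounded continuous first and second derivatives, vanishes outside some $\mathcal F_L$, and satisfies $\mathbb E[w(f)]>0$.

We write $\mathbb E_w[X]=\mathbb E[w(f)X]/\mathbb E[w(f)]$.

A weight can equal one on all paths with an interior maximizer, apart from a set of arbitrarily small probability. To construct one, take a fractional Sobolev space $C^q\subset W\subset C^s$ with an even integrability exponent $p$, so that $\|f\|_W^p$ is a polynomial in $f$. Multiply a smooth cutoff of this polynomial by a smooth function of the values of $f$ on a fine grid. The second factor should equal one at the grid values of members of $\mathcal F_L$, and vanish outside a small neighborhood of them. By interpolation, the product is supported in some $\mathcal F_{L'}$.

Constants $C$ may depend on the kernel, on $w$, and on a fixed tolerance $\delta$, but not on $T$.

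## 3 Upper Bound

**Theorem 1 (Upper Bound).** *Under Assumption 1, there are algorithms for which*
$$\mathbb E_w[R_T]\le\sigma\sqrt T+\big(\mathbb E_w[\Gamma(x^*,H)]+o(1)\big)a_T.$$

### 3.1 High-Level Description of the Algorithm

Set
$$\eta=10^{-3},\quad\epsilon=T^{-1/4},\quad\mu=T^{1/4-\gamma/2},\quad r=\epsilon\mu^{3/4},\quad\rho=\epsilon\mu T^{-\eta}.$$
Then $T^\gamma=(\epsilon\mu)^{-2}$ and $T^{1/12}\le\mu\le T^{1/8}$. The algorithm has five phases.

1. **Localization.** Find a point $c_1$ within $r$ of $x^*$ (Lemma 2).
2. **Pilot.** Compute rough estimates $\tilde H$ of $H$ and $\tilde J$ of $f'''(c_1)$ (Lemma 2).
3. **Curvature.** Compute an accurate estimate $\hat H$ and a correction $P$ (Lemma 3).
4. **Slope.** Let $n=\sqrt T/(\hat H\rho^2)$. Run three batches of sizes $n_1=\mu^{-3/4}n$, $n_3=T^{-6\eta}n$ and $n_2=n-n_1-n_3$, rounded to even integers. Batch $l$ is split equally between $c_l-\rho$ and $c_l+\rho$.

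   After batch $l$, pool the rounds of Phase 1 and of the batches so far. Let $\bar x$ be their mean query, $u_t=x_t-\bar x$ and $S_j=\sum u_t^j$, and set
   $$\hat x_l=\bar x+\frac{\sum u_ty_t+\frac12\hat HS_3-\frac16\tilde JS_4+P}{\hat HS_2}.\tag{3}$$
   Take $c_2=\hat x_1$. Choose $c_3$ so that the pooled mean after batch 3 equals $\hat x_2$.
5. **Commitment.** Query $\hat x_3$ in all remaining rounds.

Queries are clipped to $[0,1]$, centers to $[\frac1{2L},1-\frac1{2L}]$, and estimates of $H$ to $[1/L,2L]$.

### 3.2 Auxiliary Lemmas

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le T^{o(1)}Y$ whenever $f\in\mathcal F_L$, outside an event whose probability is smaller than every power of $T$. The variables that we integrate have polynomially bounded moments, so such events contribute $o(1)$ to expectations. A quantity is *small* if it is $\tilde O(T^{-\zeta})$ for some $\zeta>0$.

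**Lemma 2.** *Phase 1 can be run so that $c_1-x^*\lesssim r$ and, for each $j\ge0$,*
$$\sum_{\rm Phase\ 1}|x_t-x^*|^j\lesssim1+r^{j-4}.\tag{4}$$
*Phase 2 can be run with regret $\tilde O(T^{\gamma-\eta})$, so that $\tilde H-H$ and $\tilde J-f'''(c_1)$ are small and $\tilde J-f'''(c_1)\lesssim T^\eta/(\epsilon\mu^3)$.*

*Proof.* Given an interval of length $d$ containing $x^*$, query each of $\lceil2L\rceil+1$ equally spaced points $\lceil d^{-4}\log^2T\rceil$ times. One of them has $\Delta\le d^2/(32L)$. The empirically best point therefore has $\Delta\le d^2/(16L)$, and lies within $d/4$ of $x^*$. This halves the interval. Repeating until $d\le r$ gives (4).

For Phase 2, fix $p\in(3,\nu)$, with $\nu=\infty$ for the SE kernel. Then $\|f\|_p\lesssim1$. Use finite differences around $c_1$ that are exact on polynomials of degree below $p$, with spacing $d=T^{-(\gamma-\eta)/(2p-2)}$ and $\lceil d^{-2p}\rceil$ samples per node. The regret is $\tilde O(d^{2-2p})$, and the error in the $j$th derivative is $\tilde O(d^{p-j})$. For $p$ close enough to $\nu$,
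$$d^{p-3}\le T^{(3\gamma-1)/2+\eta}=T^\eta/(\epsilon\mu^3).\qquad∎$$

**Lemma 3.** *Fix $\delta>0$. There is a design of $n'$ queries, determined by $(c_1,\tilde H)$, with statistics $\hat H$ and $P$ that satisfy the following. If $R'$ is its regret and $M'=\sum h_{c_1}(x_t)z_t$ over its rounds, then*
$$n'r^2\lesssim T^\gamma\mu^{-5/2},\qquad R'\lesssim T^\gamma,\qquad\hat H-H\lesssim1/\mu,\qquad P\lesssim T^{\gamma/2},\tag{5}$$
*and for large $T$,*
$$\mathbb E_w\Big[R'+\frac{\sqrt T}{2H^2}(\hat H-H)^2+\frac H2(P^2-2PM')\Big]\le\big(\mathbb E_w[\Gamma(x^*,H)]+\delta\big)a_T.\tag{6}$$

*Proof.* See Appendix B. ∎

### 3.3 Outline of Proof of Theorem 1

A design with centered sum of squares $S$ costs about $HS/2$. It estimates the slope with variance $1/S$, which costs a further $T/(2HS)$ over the horizon. The sum equals $\sqrt T$ when $S=\sqrt T/H$.

Using $\hat H$ in place of $H$ produces the quadratic penalty in (6). The last term in (6) credits the slope information obtained in Phase 3. The third batch moves the mean query almost onto the final estimate, so that no other loss appears at order $a_T$. The proof is in Appendix C.

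## 4 Lower Bound

**Theorem 2 (Lower Bound).** *Under Assumption 1, every sequence of algorithms satisfies*
$$\mathbb E_w[R_T]\ge\sigma\sqrt T+\big(\mathbb E_w[\Gamma(x^*,H)]-o(1)\big)a_T.$$

In particular, for any $\delta>0$ and large $T$, no algorithm achieves $\mathbb E[R_T\mid f]\le\sigma\sqrt T+(\Gamma(x^*,H)-\delta)a_T$ throughout the support of a weight.

### 4.1 Reduction to Two Estimation Problems

We condition on the whole transcript and perturb $f$ in two directions. One changes the slope at the mean query, and the other changes the curvature.

Let $u$ be the displacement from the mean query. The directions are the real and imaginary parts of a function modeled on $ue^{i\Omega u}$. Its squared modulus is $u^2$, so the regret bounds the *sum* of the information gathered in the two directions.

### 4.2 Auxiliary Lemmas

The first lemma is a conditional form of the van Trees inequality.

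**Lemma 4.** *In the setting of Lemma 1, let primes denote derivatives in the direction $h$. Let $\psi$ and $\lambda\ge0$ be bounded functions of $(f,\mathcal D)$. Suppose that $\psi$ is Lipschitz on $\mathcal F_L$ and that $\lambda$ has two bounded derivatives. Then*
$$\mathbb E[w\psi^2]\ge\mathbb E\big[w\big(2\lambda\psi'-2\lambda'\psi-I(h)\lambda^2\big)\big]-3\sup|(w\lambda^2)''|.$$

*Proof.* Condition on $(\mathcal D,f_0)$. Put $I=I(h)$, $Q=\lambda\sqrt w$ and $Z=I\xi Q-2Q'$. Since $Q^2\ge0$, Taylor's theorem gives $4Q'^2\le2\sup|(Q^2)''|$. Gaussian integration by parts gives
$$\mathbb E[\psi\sqrt w\,Z]=\mathbb E[w(\lambda\psi'-\lambda'\psi)],\qquad\mathbb E[Z^2]=\mathbb E[IQ^2+4Q'^2-(Q^2)''].$$
Now expand $\mathbb E[(\psi\sqrt w-Z)^2]\ge0$. ∎

**Lemma 5.** *Fix $\delta>0$ and $K_0\ge1$, and let $T$ be large. For each $c\in[\frac1{2L},1-\frac1{2L}]$ and $H_0\in[2/L,L]$, there are $\phi:[0,1]\to\mathbb C$, $\Omega\asymp a_TT^{-1/4}$ and $B=O(a_T)$ with the following properties. Here $u=x-c$ and $\phi_A=(1+Au)\phi$, and the bounds are uniform in $c$, $H_0$ and $|A|\le L^2$.*

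1. *$\phi(c)=0$, $\phi'(c)=1$, $\phi''(c)=2i\Omega$, and $\operatorname{Re}\phi=u+O(\Omega^2|u|^3)$.*
2. *$|\phi|\le|u|/(1+Ku^2)$, with $K=K_0$ for the SE kernel and $K\asymp\Omega^2$ for the Matérn kernel.*
3. *$\|\operatorname{Re}\phi_A\|_{\mathcal H}^2+\|\operatorname{Im}\phi_A\|_{\mathcal H}^2\le B$ and $\|\phi_A\|_q^2=o(a_T)$.*
4. *$2\Omega T^{1/4}H_0^{-1/2}-H_0B/2\ge(\Gamma(c,H_0)-\delta)a_T$.*

*Proof.* See Appendix D. ∎

### 4.3 Outline of Proof of Theorem 2

Let $I_1$ and $I_2$ be the information in the two directions. Applying Lemma 4 to the slope shows that the regret is essentially at least
$$\frac T{2HI_1}+\frac H2(I_1+I_2-B).$$
This is close to $\sqrt T$ only if the observable quantity $\sqrt T/I_1$ is close to $H$. A second application of Lemma 4 bounds the accuracy of that estimate in terms of $I_2$. The proof is in Appendix E.

## 5 Conclusion and Discussion

Theorems 1 and 2 determine the optimal regret on regular paths up to $o(a_T)$. Their scope is limited in three ways.

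- For $2<\nu\le3$, the pathwise Taylor errors in our proofs are no longer negligible, and we do not identify the second term.
- We do not claim the expansion for the unweighted prior. Nearly degenerate maxima are rare, but they may contribute at order $a_T$ or above.
- We work in one dimension with a known horizon. A doubling argument would not preserve the constants.

# Supplementary Material

## A The Variational Problem

For a functional $U$, put $[U]_*^2=\frac1{2\pi}\int|U(e^{i\omega\,\cdot})|^2|\omega|^{-2\nu-1}d\omega$.

**Lemma 6.** *We have $0<V_\nu<\infty$, and the following hold for every $\delta>0$.*

*(a) Some feasible $\phi_0$ in (2) has value at least $V_\nu-\delta$ and satisfies $|\phi_0(v)|\le|v|/(1+v^2/C)$. Moreover, $\phi_0$ and $v\phi_0$ lie in the Sobolev space $H^{\nu+1/2}(\mathbb R)$.*

*(b) There are finitely many nodes $v_j$ and real numbers $\alpha_j,\beta_j,\theta$ such that the functionals*
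$$U_1g=\sum_j\alpha_jg(v_j)-\theta g'(0),\qquad U_2g=\sum_j\beta_jg(v_j)-g''(0)$$
*satisfy, with $m_j=(\alpha_j^2+\beta_j^2)^{1/2}$,*
$$\sum_jm_j|v_j|-\theta+\tfrac12[U_1]_*^2+\tfrac12[U_2]_*^2\le V_\nu+\delta.\tag{7}$$

*Proof.* The constraints at $0,\dots,\lfloor\nu\rfloor$ alone imply $|\phi''(0)|\le C(1+[\phi])$. Hence $V_\nu<\infty$, and the functions that satisfy those constraints and have nonnegative value form a bounded subset of $\mathcal X$. The function $ve^{itv-t^2v^2}$ has value $2t-Ct^{2\nu-2}$, which is positive for small $t>0$.

(a) Take a nearly optimal $\phi$. Let $\chi$ be the characteristic function of a smooth even density on $[-1,1]$, and set $\phi_0(v)=\phi(v)\chi(v/R)$. This has the stated decay, and its first two derivatives at zero are those of $\phi$.

Split $\phi$ smoothly into a part with frequencies at least $R^{-1/2}$ and a part with frequencies at most $2R^{-1/2}$.

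- Multiplication by $\chi(\cdot/R)$ averages frequency shifts of size at most $1/R$. The first part therefore contributes at most $(1+R^{-1/2})^{\nu+1/2}[\phi]$ to $[\phi_0]$.
- The second part is $O(|v|+\sqrt R)$. After multiplication it has $L^2$ norm $O(R^{3/2})$ and frequencies $O(R^{-1/2})$. It contributes $O(R^{5/4-\nu/2})=o(1)$.

The same splitting gives the Sobolev memberships. Take $R$ large.

(b) For a finite set $G\supset\{0,\dots,\lfloor\nu\rfloor\}$, let $V_G$ be the value of (2) when $|\phi(v)|\le|v|$ is imposed only on $G$. By weak compactness and weak upper semicontinuity, $V_G\downarrow V_\nu$ as $G$ increases to a dense set. Fix $G=\{v_j\}$ with $V_G\le V_\nu+\delta$.

The supremum of the objective, given $(\phi|_G,\operatorname{Re}\phi'(0))$, is a finite concave function of these finitely many values. Fenchel duality therefore gives multipliers $\alpha_j,\beta_j,\theta$ with
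$$V_G=\sum_jm_j|v_j|-\theta+\sup_{\phi\in\mathcal X}\Big\{-U_1\operatorname{Re}\phi-U_2\operatorname{Im}\phi-\tfrac12[\phi]^2\Big\}.$$
By Plancherel's identity, the supremum equals $\frac12([U_1]_*^2+[U_2]_*^2)$. ∎

## B Proof of Lemma 3

It suffices to obtain (6) with a fixed multiple of $\delta$.

**SE kernel.** Take $P=0$ and $m=\lceil(\frac14+\delta)\log T/\log\log T\rceil$. Riesz's (1914) formula states that every trigonometric polynomial $g$ of degree at most $m$ satisfies
$$g'(0)=\sum_{j=1}^{2m}b_jg(\varphi_j),\qquad\varphi_j=\frac{(2j-1)\pi}{2m},\qquad b_j=\frac{(-1)^{j+1}}{4m\sin^2(\varphi_j/2)},$$
and that $\sum|b_j|=m$. We take the $\varphi_j$ modulo $2\pi$ in $(-\pi,\pi)$.

For a trigonometric polynomial $F$ of degree at most $m$, apply the formula to $(F(\varphi)-F(0))\cot(\varphi/2)$. With $\beta_j=b_j\cot(\varphi_j/2)$, this gives $F''(0)=\sum_j\beta_j(F(\varphi_j)-F(0))$, where
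$$\sum|\beta_j|=O(m^2),\qquad\sum|\beta_j\varphi_j|\le2m,\qquad\sum|\beta_j|\varphi_j^2=O(\log m).$$

Write $x(\varphi)=(1-\cos\varphi)/2$, $c_1=x(\varphi_0)$ and $d=x'(\varphi_0)=\sqrt{c_1(1-c_1)}$. Let $N=T^{1/4}(\tilde Hd^2)^{-3/2}$. Query $x(\varphi_0+\varphi_j)$ exactly $\lceil N|\beta_j/\varphi_j|\rceil$ times, and query $c_1$ exactly $\lceil Nm^4\rceil$ times. From the sample means $\bar y_j$ and $\bar y_0$, form
$$\hat H=-d^{-2}\sum_j\beta_j(\bar y_j-\bar y_0).$$

The variance of $f^{(j)}(x)$ is at most $C^{j+1}j!$. Hence $f$ differs on $[0,1]$ from its Taylor polynomial of degree $m$ by
$$\tilde O(C^m/\sqrt{m!})=\tilde O(T^{-1/8-\delta/2}).$$
Since $f'(c_1)\lesssim r$, the bias of $\hat H$ is $\tilde O(T^{-1/8-\delta/2}+r)$. Its noise variance is at most $(2m+O(1))/(Nd^4)$.

We also have $\Delta(x(\varphi_0+\varphi))\le\frac12Hd^2\varphi^2+C|\varphi|^3+\tilde O(r)$, so $R'\le(1+o(1))Hd^2Nm$. This proves (5). Each of the first two terms in (6) is at most $(1+o(1))\mathbb E_w[mT^{1/4}/(d\sqrt H)]$, which proves (6).

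**Matérn kernel: the design.** Take the nodes of Lemma 6(b), omitting those with $m_j=0$. Set
$$\Lambda=(\kappa T^{1/4}\tilde H^{-3/2})^{1/(2\nu-3)},\qquad N=\Lambda^{2\nu-2}/\kappa=\Lambda T^{1/4}\tilde H^{-3/2}.\tag{8}$$
Then $\Lambda\asymp\Lambda_0:=T^{\gamma-1/4}$, $N\asymp T^\gamma$ and $\Lambda_0r=\mu^{-5/4}$.

Query $c_1+v_j/\Lambda$ exactly $\lceil N\Lambda^2m_j/|v_j|\rceil$ times, or $\lceil N\Lambda^2\log T\rceil$ times if $v_j=0$. Put
$$P=N\Lambda\sum_j\alpha_j\bar y_j,\qquad\hat H=-\Lambda^2\sum_j\beta_j\bar y_j.$$
Write $\mathsf m=\sum m_j|v_j|$, so that $R'=\frac12HN(\mathsf m+o(1))$.

For $a=1,2$, let $W_a(f;c,\Lambda)=\kappa^{-1/2}\Lambda^\nu U_a[f(c+\cdot/\Lambda)]$. Given $f$ and Phases 1–2,
$$\frac P{\sqrt N}=W_1+Z_1+\theta\sqrt Nf'(c_1),\qquad-\frac{\sqrt N}\Lambda\big(\hat H+f''(c_1)\big)=W_2+Z_2,$$
where $W_a$ is evaluated at $(c_1,\Lambda)$. The $Z_a$ are centered Gaussian, and their variances sum to $\mathsf m+o(1)$. Both $\sqrt Nf'(c_1)$ and $\sqrt N\Lambda^{-1}(H+f''(c_1))$ are small.

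The symbol of $U_a$ is entire and $[U_a]_*$ is finite, so the symbol vanishes at zero to an order exceeding $\nu$. In particular, $\sum\alpha_jv_j=\theta$. The conditional mean of $PM'$ is therefore
$$N\Lambda\sum_j\alpha_jh_{c_1}(c_1+v_j/\Lambda)=N(\theta+o(1)).$$

**Matérn kernel: the bias.** At deterministic $(c,\Lambda)$, the variable $W_a$ is centered Gaussian with variance at most $[U_a]_*^2$. Since $\nu>3$, it is Lipschitz in $L^2$ as a function of $(\Lambda_0c,\Lambda/\Lambda_0)$. By the Dudley and Borell inequalities, its supremum and its $\frac12$-Hölder constant in these variables are $\tilde O(1)$. This gives (5).

To handle the random center, split $f=f^\flat+f^\sharp$ into its independent parts with frequencies below and above $\sqrt{\Lambda_0}$. The same inequalities show that the following are small:
$$\|f^\sharp\|_q,\qquad\sup|W_a(f^\flat;\cdot,\cdot)|,\qquad\Lambda_0\|(f^\sharp)'\|_\infty=\tilde O(\Lambda_0^{(3-\nu)/2}).$$
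Up to small errors, we may thus replace $c_1$ by the maximizer of $f^\flat$, both $\tilde H$ and $H$ by its curvature, $w(f)$ by $w(f^\flat)$, and $W_a(f;\cdot,\cdot)$ by $W_a(f^\sharp;\cdot,\cdot)$. Independence then gives
$$\mathbb E_w[HNW_a^2]\le([U_a]_*^2+o(1))\,\mathbb E_w[HN].$$

By (8), $\sqrt T\Lambda^2/(H^2N)=(1+o(1))HN$. The left side of (6) is therefore at most
$$\Big(\mathsf m-\theta+\tfrac12[U_1]_*^2+\tfrac12[U_2]_*^2+o(1)\Big)\mathbb E_w[HN].$$
Since $HN=(1+o(1))(\kappa H^{-\nu})^{1/(2\nu-3)}T^\gamma$, inequality (7) completes the proof. ∎

## C Proof of Theorem 1 (Upper Bound)

We use the following consequence of the Gaussian martingale tail bound. If the coefficients $g_t(c)$ are predictable, bounded, and uniformly Lipschitz in $c$, then simultaneously for all $c\in[0,1]$,
$$\sum_tg_t(c)z_t\lesssim\Big(1+\sum_tg_t(c)^2\Big)^{1/2}.\tag{9}$$
It follows from a union bound over dyadic values of the quadratic variation and over a grid of mesh $T^{-2}$.

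**Error of the estimates.** Let $\tau=\epsilon\mu^{-1}T^{-\eta}$ and $M=\sum u_tz_t$. Since $\gamma s\ge1$, we have $\rho^{s-2}\le\mu^{-2}T^{-\eta}$ and $\rho^{s-1}\le\tau$. Lemma 2 gives $\rho^2(\tilde J-f'''(c_1))\lesssim\tau$.

Suppose that the centers used so far are within $\tilde O(r)$ of $x^*$; we verify this inductively below. Then so is $\bar x$, all batch queries have $|u_t|\le2\rho$, and (4) holds with $u_t$ in place of $x_t-x^*$. Expanding $f$ about $\bar x$ in (3) gives
$$\hat H(\hat x_l-\bar x)=f'(\bar x)+\frac{M+P}{S_2}+\tilde O\Big(\frac{1+|S_3|/\mu}{S_2}+\tau\Big).$$
Here $S_2\ge\epsilon^{-2}\mu^{-3/4}/C$ and $S_3\lesssim\rho S_2$, while $M\lesssim\sqrt{S_2}$ by (9). Thus $\hat x_l-\bar x\lesssim r$. Between these two points, $f''+\hat H\lesssim1/\mu$, so
$$f'(\hat x_l)=-\frac{M+P}{S_2}+\tilde O\Big(\frac{1+|S_3|/\mu}{S_2}+\tau+\frac{|\hat x_l-\bar x|}\mu\Big).\tag{10}$$
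In particular, $\hat x_l-x^*\lesssim S_2^{-1/2}$.

**Geometry of the batches.** It follows that $c_2-x^*\lesssim\epsilon\mu^{3/8}$, and the pooled mean after batch 2 satisfies the same bound. Hence $c_3-x^*\lesssim\epsilon\mu^{3/8}T^{6\eta}\le r$, which completes the induction.

Each batch is symmetric about its center, and $\sum u_t=0$. For $l=2,3$, we therefore have
$$\begin{aligned}
S_3&=\sum_{\rm Phase\ 1}(u_t^3-3\rho^2u_t)+\sum_{j\le l}n_j(c_j-\bar x)^3\\
&\lesssim r^{-1}+\rho^2r^{-3}+n\big(\mu^{-3/4}r^3+\epsilon^3\mu^{9/8}T^{12\eta}\big)\lesssim\epsilon^{-1}\mu^{-1/4},\\
S_2-\rho^2\sum_{j\le l}n_j&\lesssim r^{-2}+n\big(\mu^{-3/4}r^2+\epsilon^2\mu^{3/4}T^{6\eta}\big)\lesssim\sqrt T\mu^{-1}T^{-\eta}.
\end{aligned}$$
For these $l$, (10) gives $f'(\hat x_l)=-M/S_2+\tilde O(\epsilon\mu^{-5/8})$.

Batch 3 multiplies $S_2$ by $1+\tilde O(T^{-6\eta})$. It changes $M$ by $\tilde O(\rho\sqrt{n_3}+\epsilon\mu^{3/8}\sqrt n)=\tilde O(\epsilon^{-1}T^{-3\eta})$. Thus $\hat x_3-\hat x_2\lesssim\epsilon T^{-3\eta}$.

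From now on, pooled quantities refer to $l=3$, so that $\bar x=\hat x_2$. With $S=S_2$ and $b=f'(\hat x_3)$, we obtain
$$b=-\frac{M+P}S+\tilde O(\tau),\qquad S=\frac{\sqrt T}{\hat H}\big(1+\tilde O(\mu^{-1}T^{-\eta})\big).\tag{11}$$

**Decomposing the regret.** Expand $\Delta$ about $\bar x$ over the pooled rounds. The linear term vanishes, and the terms beyond the quadratic one sum to
$$O\Big(|S_3|+\sum|u_t|^s\Big)=\tilde O(T^{\gamma-\eta}).$$
Replacing $\Delta(\bar x)$ by $\Delta(\hat x_3)$ in those rounds costs $\tilde O(n\epsilon^2T^{-3\eta})=\tilde O(T^{\gamma-\eta})$. Also, $\Delta(\hat x_3)=b^2/(2H)+O(|b|^3)$ and $-f''(\bar x)=H+O(|b|)+\tilde O(\epsilon T^{-3\eta})$. Including Phases 2 and 3,
$$R_T\le R'+\frac{HS}2+\frac{Tb^2}{2H}+C\big(\sqrt T|b|+T|b|^3\big)+\tilde O(T^{\gamma-\eta}).\tag{12}$$

**The mean square of $b$.** Squaring (11) would leave cross terms that are too large. Instead, we apply Lemma 1 at the end of Phase 4, with $h=h_{\bar x}$ and $I=I(h)$.

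Let $S'=\sum_{\rm Phase\ 3}h_{c_1}(x_t)^2\lesssim T^\gamma$. We have $h(x_t)=u_t+O(|u_t|^3)$ on the pooled rounds, and $h-h_{c_1}\lesssim r$ uniformly. Lemma 2, (5) and (9) therefore give
$$I=S+S'+\tilde O(T^{\gamma-\eta}),\qquad I\xi=-M-M'+\tilde O(T^{(\gamma-\eta)/2}).$$
Write $b=b_0+\xi h'(\hat x_3)$, where $b_0=f_0'(\hat x_3)$. Since $h'(\hat x_3)=1+\tilde O(\epsilon^2)$, (11) gives
$$b_0=\frac{M'-P}S+\tilde O(\epsilon\mu^{-1}T^{-\eta/2})\lesssim\epsilon/\mu.\tag{13}$$
The variable $\xi\sqrt I$ is standard normal. Hence the bracket in (12) has weighted mean $O(T^{1/4})=o(a_T)$.

The function $G=w/H$ is Lipschitz and vanishes outside $\mathcal F_L$. Let $G'$ be its derivative along $h$. Given $(\mathcal D,f_0)$, Gaussian integration by parts gives
$$\mathbb E[G\xi]=\mathbb E[G']/I,\qquad\mathbb E[G\xi^2]=\mathbb E[G+\xi G']/I.$$
Since $|h'|\le1$ and $b_0$ is determined by $(\mathcal D,f_0)$,
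$$\mathbb E_w\Big[\frac{Tb^2}{2H}\Big]\le\mathbb E_w\Big[\frac T{2H}\Big(\frac1I+b_0^2\Big)\Big]+O(T^{1/4}).$$
By (11) and (13), the right side equals
$$\mathbb E_w\Big[\frac T{2HS}+\frac H2\big((M'-P)^2-S'\big)\Big]+o(a_T).$$

**Completion of the proof.** Given $f$ and Phases 1–2, the mean of $M'^2$ is $S'$. Moreover, (11) gives
$$\frac{HS}2+\frac T{2HS}=\sqrt T+\frac{\sqrt T}{2H^2}(\hat H-H)^2+\tilde O(T^{\gamma-\eta}).$$
By (12), $\mathbb E_w[R_T]-\sqrt T$ is at most the left side of (6) plus $o(a_T)$. Let $\delta$ tend to zero sufficiently slowly with $T$. ∎

## D Proof of Lemma 5

It suffices to obtain property 4 with a fixed multiple of $\delta$, and we may take $\delta$ small.

**SE kernel.** Let $m=\lfloor(\frac14-\delta)\log T/\log\log T\rfloor$. Write $x=(1-\cos\varphi)/2$ with $\varphi\in[0,\pi]$, and let $\varphi_0$ correspond to $c$. Choose an affine function $p$ with $p(x)\sin\varphi=1+O(u^2)$. Then
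$$Q(x)=e^{-im\varphi_0}\big(\cos m\varphi+ip(x)\sin\varphi\sin m\varphi\big)=e^{im(\varphi-\varphi_0)}+O(u^2)$$
is a polynomial in $x$ of degree at most $m+2$, and the remainder is uniform in $m$. For a large constant integer $j_0$, set
$$\phi(x)=uQ(x)(1-u^2)^{j_0}e^{-u^2/2\ell^2}.$$
Properties 1 and 2 hold with $\Omega=m/\sqrt{c(1-c)}$.

The polynomial factor of $\phi_A$ has degree $m+O(1)$ and is bounded on $[0,1]$. Its coefficients in powers of $u$ are therefore at most $C^m$. Up to a common constant factor, the functions $u^je^{-u^2/2\ell^2}/(\ell^j\sqrt{j!})$ are orthonormal in $\mathcal H$ (Steinwart et al., 2006). We may thus take
$$B=C^mm!=T^{1/4-\delta+o(1)}=o(a_T).$$
Since $\|\cdot\|_q\le C\|\cdot\|_{\mathcal H}$, properties 3 and 4 follow.

**Matérn kernel.** Take $\phi_0$ from Lemma 6(a). Feasibility forces $\phi_0(0)=0$, $\phi_0'(0)=1$ and $\operatorname{Re}\phi_0''(0)=0$. Define $\Lambda$ and $N$ by (8) with $H_0$ in place of $\tilde H$, and set
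$$\phi(x)=\Lambda^{-1}\phi_0(\Lambda u),\qquad2\Omega=\Lambda\operatorname{Im}\phi_0''(0).$$
Property 2 follows from the decay of $\phi_0$. Sobolev embedding gives property 1 and $\|\phi_A\|_q^2=O(\Lambda^{2q-2})=o(a_T)$.

The Fourier expression for the $\mathcal H$-norm allows $B=(1+o(1))N[\phi_0]^2$. The left side of property 4 is then
$$H_0N\big(\operatorname{Im}\phi_0''(0)-\tfrac12[\phi_0]^2+o(1)\big)\ge H_0N(V_\nu-\delta-o(1)),$$
and $H_0NV_\nu=\Gamma(c,H_0)a_T$. ∎

## E Proof of Theorem 2 (Lower Bound)

**Preliminary reductions.** Fix $\delta>0$. By the Stone–Weierstrass theorem, $H$ is a uniform limit on $\mathcal F_L$ of polynomials in finitely many values of $f$. A smooth partition of unity therefore splits $w$ into finitely many weights, on each of which $H$ is as close as we wish to a constant $H_0$. It suffices to treat one such weight. We may also assume
$$\mathbb E_w[R_T]\le\sqrt T+Ca_T,\tag{14}$$
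since otherwise there is nothing to prove.

Let $c$ be the mean of the $T$ queries, clipped to $[\frac1{2L},1-\frac1{2L}]$. On $\mathcal F_L$ we have $R_T\ge T(c-x^*)^2/L$, so
$$\mathbb E_w[(c-x^*)^2]=O(T^{-1/2}).\tag{15}$$

Take $\phi$ from Lemma 5, with $K_0$ large. Let $h$ minimize $I(\cdot)$ over $\{\operatorname{Re}\phi_A:|A|\le L^2\}$, and let $g$ minimize it over $\{\operatorname{Im}\phi_A:|A|\le L^2\}$. Both are determined by the transcript. Write $I_1=I(h)$ and $I_2=I(g)$.

Let $\bar H=\zeta(-f''(c))$, where $\zeta:\mathbb R\to[\frac1{2L},2L]$ is smooth, has bounded derivatives, and is the identity on $[1/L,L]$.

**A pathwise bound.** Suppose first that $|c-x^*|\le u_0$, for a small constant $u_0>0$. Then $c$ is the actual mean query and $\bar H=-f''(c)$. Hence
$$R_T=T\Delta(c)+\sum_tD(x_t),\qquad D(x)=f(c)+f'(c)u-f(x).$$
Put $A=f'''(c)/(6f''(c))$. Taylor's theorem near $c$, and quadratic growth away from $c$, give
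$$2D(x)\ge\bar Hu^2\max\{(1+Au)^2-C|u|^{s-2},\,1/C\}.$$

We claim that
$$2D(x)\ge\big(1-o(a_T/\sqrt T)\big)\bar H|\phi_A(x)|^2.\tag{16}$$
Outside a fixed small neighborhood of $c$, this follows from property 2 because $K$ is large. Inside it, the relative loss is at most $\sup_u(C|u|^{s-2}-Ku^2)$. For the SE kernel, $s=4$ and this supremum is zero. For the Matérn kernel, it is
$$O(\Omega^{-2(s-2)/(4-s)})=o(\Omega^{4-2\nu})=o(a_T/\sqrt T),$$
because $\gamma s>1$. This proves (16).

Property 3 gives $\sum_t|\phi_A(x_t)|^2\ge I_1+I_2-B$. Let $\psi$ be $\operatorname{sign}(x^*-c)\sqrt{2\Delta(c)}$, clipped so that $\psi^2\le u_0^2/L$. We obtain
$$R_T\ge\frac T2\psi^2+\min\Big\{\frac{\bar H}2(I_1+I_2),\,2\sqrt T\Big\}-\frac{\bar HB}2-o(a_T).\tag{17}$$
If instead $|c-x^*|>u_0$, then $R_T\ge Tu_0^2/L$, and (17) again holds for large $T$.

**The slope direction.** The function $\psi$ is Lipschitz on $\mathcal F_L$. Indeed, before clipping it equals $x^*-c$ times the square root of an average of $-f''$ that is at least $2/L$.

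Along $h$, the derivative of $\Delta(c)$ is $h(x^*)$. Put $e=|c-x^*|+\Omega^2(c-x^*)^2$. Property 1 then gives
$$\psi'=\bar H^{-1/2}+O(e).$$
This also holds where $\psi$ is clipped, since $e$ is bounded below there.

Apply Lemma 4 along $h$ with $\lambda=\bar H^{-1/2}/\tilde I$, where $\tilde I=\max\{I_1,\sqrt T/(8L)\}$. Since $h''(c)=O(1)$, we have $|\lambda'\psi|\le Ce/\sqrt T$. Property 3 gives $T\sup|(w\lambda^2)''|=o(a_T)$. By (15), $\sqrt T\,\mathbb E_w[e]=O(T^{1/4}+\Omega^2)=o(a_T)$. Therefore
$$\frac T2\mathbb E_w[\psi^2]\ge\mathbb E_w\Big[\frac T{2\bar H\tilde I}\Big]-o(a_T)\ge\mathbb E_w\Big[\min\Big\{\frac T{2\bar HI_1},\,2\sqrt T\Big\}\Big]-o(a_T).$$

Let $\chi$ be $\log(\sqrt T/(\bar HI_1))$, clipped to $[-1,1]$. Combining the last display with (17) and $\cosh t\ge1+t^2/2$ gives
$$\mathbb E_w[R_T]\ge\sqrt T+\frac12\mathbb E_w\Big[\sqrt T\chi^2+\min\{\bar HI_2,\sqrt T\}-\bar HB\Big]-o(a_T).\tag{18}$$
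By (14), (15) and (18), $\mathbb E_w[\chi^2]\to0$, and the event
$$\mathcal G=\big\{|\chi|<1,\ I_2\le\sqrt T/(2L),\ |c-x^*|\le u_0\big\}$$
has weighted probability tending to one.

**The curvature direction.** Apply Lemma 4 along $g$, with $\chi$ in place of $\psi$ and
$$\lambda=T^{-1/4}\bar H^{1/2}\,\mathbf 1\{I_2\le\sqrt T/(2L)\}.$$
Since $g''(c)=2\Omega$, we have $|\chi'|\le C\Omega$ always, and $\chi'=2\Omega/\bar H$ on $\mathcal G$. Moreover,
$$\sqrt T|\lambda'\chi|\le Ca_T|\chi|,\qquad\sqrt TI_2\lambda^2\le\min\{\bar HI_2,\sqrt T\},\qquad\sqrt T\sup|(w\lambda^2)''|=o(a_T).$$
It follows that
$$\frac12\mathbb E_w\Big[\sqrt T\chi^2+\min\{\bar HI_2,\sqrt T\}\Big]\ge\mathbb E_w\big[2\Omega T^{1/4}\bar H^{-1/2}\big]-o(a_T).$$

**Completion of the proof.** Substituting into (18),
$$\mathbb E_w[R_T]\ge\sqrt T+\mathbb E_w\big[2\Omega T^{1/4}\bar H^{-1/2}-\bar HB/2\big]-o(a_T).$$
By (15), $c\to x^*$ and $\bar H\to H$ in weighted probability. Since $H$ is as close to $H_0$ as we wish, property 4 bounds the last expectation below by $(\mathbb E_w[\Gamma(x^*,H)]-2\delta-o(1))a_T$. Summing over the partition of unity and letting $\delta\to0$ proves the theorem. ∎
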